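# Sharp Width Thresholds for ℓ₁ Recovery from Walk-Aggregating Graph Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-aggregating graph neural networks compress the weighted walk statistics of a graph into a vector of width $r$. We determine, for each graph separately, the width at which $\ell_1$ minimization recovers these statistics, when the vertex embeddings are random signs and the activation is linear. Suppose that $s\le N^{1-c}$ of the $N$ distinguishable statistics are nonzero. Suppose also that their signs $\sigma$ do not depend on the embeddings, as is the case for softmax attention. Then recovery has a sharp threshold at $r^*=\log(N/s)/I(\sigma)$, where $I(\sigma)$ is the value of an explicit entropy minimization. This holds as the number $K$ of attribute values grows: for every walk length if the layers have independent embeddings, and for walk lengths $o(K)$ if they share one.

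The threshold lies between $s\log_2(N/s)$ and the Gaussian value $2s\log(N/s)$. It is asymptotic to the latter exactly when $\sigma$ has additive energy $o(s^3)$. The analysis also gives a sharp Candès–Romberg–Tao theorem for independently sampled Walsh–Hadamard rows. When $s\to\infty$ is a power of two and $s\le N^{1-c}$, the worst fixed $s$-sparse signal needs $(1+o(1))\,s\max\{2\log(N/s),\log s\}$ rows.

## 1 Introduction

A walk-aggregating graph neural network (GNN) embeds a walk as the element-wise product of its vertex embeddings and then sums over walks. The N-gram graph of Liu et al. (2019) gives all walks the same weight. The AWARE model of Demirel et al. (2022) weights them by attention. With a linear activation, both compute a linear image of a sparse vector of walk statistics.

Demirel et al. ask what this representation retains and how weighting affects it. Their answer goes through compressed sensing: a sufficiently wide embedding should allow the statistics to be recovered by $\ell_1$ minimization. They state a sufficient width of order $ns^3\log K$ for walks of length $n$. Once identical columns are merged, general results of Candès and Plan (2011) give order $s\log N$. Neither bound locates the transition, and neither distinguishes two graphs, or two weightings, of equal sparsity.

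For Gaussian measurements the transition is at about $2s\log(N/s)$ for every signal. Walk embeddings are far from Gaussian. Their columns satisfy many exact multiplicative relations, and the walk types of a graph can be aligned with these relations. We show that this moves the transition, and we compute where it goes. The relevant quantity is

$$
I(\sigma)=\min_{p}\ \mathbb E\,D\Big(\sum_{j\in S}p_j\sigma_jx_j\Big).
$$

Here $p$ ranges over probability vectors on the support $S$, and $x$ is one random row of the measurement matrix. The function $D(t)$ is the relative entropy of a sign with mean $t$ with respect to a fair sign. Our results concern a fixed sign pattern with $s\le N^{1-c}$, and they fall into three parts.

- **The threshold.** For random sign embeddings and $K\to\infty$, recovery succeeds above $r^*=\log(N/s)/I(\sigma)$ and fails below it (Theorem 3). The walk length is arbitrary for independent layers and is $o(K)$ for a shared embedding. Positive attention weights may depend on the embeddings in any way.
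- **The effect of weighting.** On a given support, positive weights give the smallest $r^*$. Signed weights can raise it by a factor of at most $2\log2$, and a four-vertex graph attains this factor asymptotically. We also characterize when $r^*$ has the Gaussian value (Theorem 4).
- **Hadamard measurements.** For $s\to\infty$ a power of two, we find the worst-case threshold for a fixed signal sampled by random Walsh–Hadamard rows. It has two branches, which meet at $s=N^{2/3}$ (Theorem 5).

The main new ingredient is a maximum principle for the entropy minimization. It turns a minimizer into a nonlinear approximate dual certificate. A Riesz product built from the same minimizer gives the matching lower bound.

## 2 Related Work

**Walk embeddings and compressed sensing.** Arora et al. (2018) analyzed products of word embeddings as compressed $n$-gram counts, and Liu et al. (2019) carried this approach to graphs. Kasiviswanathan and Rudelson (2019) proved restricted isometry bounds for products of distinct columns. Theorem 2 of Demirel et al. (2022) asserts such a bound for all ordered products. That statement needs a correction, because permuting a walk type does not change its column. We therefore either merge equal columns or use an independent embedding in each layer.

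**Structured measurements.** Candès, Romberg and Tao (2006) showed that $O(s\log N)$ random Fourier samples recover a fixed sparse signal, and they used Dirac combs to show that this order is needed. Candès and Plan (2011) extended the upper bound to bounded isotropic rows. Recovering all sparse signals at once is a different problem, in which extra logarithms appear (Rudelson and Vershynin, 2008; Haviv and Regev, 2017; Błasiok et al., 2023). These results do not identify a sharp threshold.

**Sharp thresholds.** The Gaussian transition is well understood (Donoho and Tanner, 2009; Amelunxen et al., 2014). It is known to be universal for several other ensembles when $r$ is proportional to $N$ (Oymak and Tropp, 2018; Dudeja et al., 2024). See also Abbasi et al. (2019) and the preprint arXiv:2612.44452. In our regime $r/N$ is polynomially small, and universality can fail.

The closest precedent for our formula concerns random $0/1$ polytopes. The function $D$ appears in the volume threshold of Dyer, Füredi and McDiarmid (1992). Kaibel (2004) found the threshold for a fixed number of independent random vertices to span a face. His constant agrees with ours when $n=1$ and $s$ is fixed, where the columns are independent and the minimizer is uniform. We are not aware of an earlier formula covering dependent Walsh columns and arbitrary supports and signs.

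## 3 Preliminaries

**Graph data.** A graph has adjacency matrix $\mathcal A$, and each vertex has one of $K$ attribute values. The columns of $V$ are the one-hot attribute vectors. A walk of length $n$ has $n$ vertices, and its type is its attribute sequence $v\in[K]^n$.

**Walk aggregation.** Let each of $W_1,\dots,W_n\in\{\pm1\}^{r\times K}$ have independent fair entries. Given matrices $\Theta_t$ of scalar attention coefficients, set

$$
F_{(1)}=W_1V,\qquad F_{(t)}=\big(F_{(t-1)}(\mathcal A\odot\Theta_t)\big)\odot(W_tV),\qquad f_{(n)}=F_{(n)}\mathbf 1.
$$

In the *shared model* all the $W_t$ are equal. This is AWARE with a linear activation and with identity matrices for its vertex-level and graph-level weightings. In the *layerwise model* the $W_t$ are independent. Unrolling the recursion as in Demirel et al. (2022) gives

$$
f_{(n)}=\sum_{\text{walks }(i_1,\dots,i_n)}\Big(\prod_{t=2}^n[\Theta_t]_{i_{t-1}i_t}\Big)\,W_1(v_1)\odot\dots\odot W_n(v_n),\tag{1}
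$$

where $v$ is the type of the walk and $W_t(v_t)$ is column $v_t$ of $W_t$.

**Walsh dictionaries.** Let $w$ be uniform on the group $\Omega=\{\pm1\}^d$. For $j\in\mathbb F_2^d$ write $\chi_j(w)=\prod_tw_t^{j_t}$ and $\hat g(j)=\mathbb E[g\chi_j]$. A *dictionary of degree $n$* is a set $\mathcal J\subseteq\mathbb F_2^d$ of $N$ vectors, each of Hamming weight at most $n$. Its measurement matrix $\Phi$ has rows

$$
x_i=(x_{ij})_{j\in\mathcal J}=(\chi_j(w_i))_{j\in\mathcal J},\qquad 1\le i\le r,
$$

where the $w_i$ are independent and uniform. In particular, $\mathbb E x_ix_i^\top=\mathrm{Id}$.

Collecting equal columns in (1) gives $f_{(n)}=\Phi z$. We call $z$ the *weighted walk statistics*.

- In the layerwise model, $d=nK$, each walk type has its own column, and $N=K^n$.
- In the shared model, $d=K$, and a column records which attributes occur an odd number of times. The dictionary consists of the vectors whose weight is at most $n$ and congruent to $n$ modulo 2.

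**Recovery.** Let $z$ have support $S$, sparsity $s=|S|$ and sign pattern $\sigma\in\{\pm1\}^S$. We say that $z$ is *recovered* if it is the unique minimizer of $\|z'\|_1$ subject to $\Phi z'=\Phi z$. Each of the following conditions is equivalent to recovery (Foucart and Rauhut, 2013, Theorem 4.30):

$$
|\langle\sigma,h_S\rangle|<\|h_{S^c}\|_1\quad\text{for all }0\ne h\in\ker\Phi;\tag{2}
$$

$$
\Phi_S\text{ is injective, and some }q\text{ in the row space has }q_S=\sigma,\ \|q_{S^c}\|_\infty<1.\tag{3}
$$

So recovery depends on $z$ only through $\sigma$, and adding rows preserves it.

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

## 4 The Information Rate of a Sign Pattern

For $|t|\le1$ let

$$
D(t)=\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
$$

Then $D'=\operatorname{artanh}$ on $(-1,1)$, and

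$$
\frac{t^2}2+\frac{t^4}{12}\le D(t)\le\frac{t^2}2+\Big(\log2-\frac12\Big)t^4\le t^2\log2.\tag{4}
$$

**Definition 1 (Information Rate).** Let $\Delta_\sigma$ be the set of vectors $u$ supported on $S$ with $\sigma_ju_j\ge0$ and $\|u\|_1=1$. Put $b_u=\sum_ju_j\chi_j$, and define

$$
I(\sigma)=\min_{u\in\Delta_\sigma}\mathbb E\,D(b_u),\qquad L=\log(N/s),\qquad r^*=L/I(\sigma).
$$

We have $\mathbb Eb_u^2=\|u\|^2\ge1/s$, with equality at $u=\sigma/s$. Hence (4) gives

$$
\frac1{2s}\le I(\sigma)\le\frac{\log2}s,\qquad s\log_2(N/s)\le r^*\le2s\log(N/s).\tag{5}
$$

Since $D'$ is unbounded, we will often shrink the argument of $D$. For $0<\rho<1$ put $\kappa_\rho=D(\rho)/\log2$, which tends to 1 as $\rho\to1$.

**Lemma 1.** *We have $\kappa_\rho D(t)\le D(\rho t)\le D(t)$. Moreover, if sequences of functions $a,b$ with values in $[-1,1]$ satisfy $\mathbb Eb^2=O(1/s)$ and $\mathbb E(a-b)^2=o(1/s)$, then $\mathbb ED(a)\le\mathbb ED(b)+o(1/s)$.*

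*Proof.* The ratio $D(\rho t)/D(t)$ is an average of the numbers $\rho^{2k}$. Increasing $|t|$ shifts the weights toward larger $k$, so the ratio is smallest at $|t|=1$. This proves the first claim. Since $|\operatorname{artanh}(\rho t)|\le|t|\operatorname{artanh}\rho$, it follows that

$$
\kappa_\rho D(a)\le D(\rho a)\le D(b)+\operatorname{artanh}(\rho)\,(|a|+|b|)\,|a-b|.
$$

For fixed $\rho$, the last term has mean $o(1/s)$ by Cauchy–Schwarz. Now let $\rho\to1$. ∎

Optimality over $\Delta_\sigma$ only gives inequalities for the gradient, while a certificate must match $\sigma$ on all of $S$. The next lemma shows that the inequalities are all equalities.

**Lemma 2 (Maximum Principle).** *Fix $0<\rho<1$, and let $u$ minimize $\mathbb ED(\rho b_u)$ over $\Delta_\sigma$. Put $b=b_u$, $g=\operatorname{artanh}(\rho b)$ and $\lambda=\mathbb E[bg]$. Then:*

1. *$\hat g(j)=\lambda\sigma_j$ for every $j\in S$.*
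2. *$\mathbb ED(\rho b)\ge\kappa_\rho I(\sigma)$ and $\mathbb ED(b)\le I(\sigma)/\kappa_\rho$.*
3. *$\lambda\ge\rho/s$, and each of $\lambda$, $\mathbb Eb^2$, $\mathbb Eg^2$ and $\|u\|_\infty$ is at most $C_\rho/s$.*

*Proof.* Part 2 follows from Lemma 1 and minimality. Together with (4) and (5), it gives $\mathbb Eb^2\le C_\rho/s$. The bounds on $\lambda$ and $\mathbb Eg^2$ then follow from $\rho|b|\le|g|\le|b|\operatorname{artanh}\rho$.

The derivative of the objective in $u_j$ is $\rho\hat g(j)$, and $\sum_ju_j\hat g(j)=\lambda$. The optimality conditions are therefore

$$
\sigma_j\hat g(j)\ge\lambda\quad(j\in S),\qquad\text{with equality when }u_j\ne0.\tag{6}
$$

Next, we claim that

$$
\frac t{\operatorname{artanh}t}=1-\sum_{k\ge1}\gamma_kt^{2k},\qquad\gamma_k\ge0,\qquad\sum_k\gamma_k\le1.
$$

This is an instance of a theorem of Kaluza (1928), and we recall the argument. With $\alpha_k=1/(2k+1)$, the coefficients are determined by $\alpha_k=\sum_{i=1}^k\gamma_i\alpha_{k-i}$ for $k\ge1$. Thus $\gamma_1=1/3$ and

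$$
\alpha_k\gamma_{k+1}=\sum_{i=1}^k\gamma_i(\alpha_{k+1}\alpha_{k-i}-\alpha_k\alpha_{k+1-i}).
$$

The ratios $\alpha_{k+1}/\alpha_k$ increase, so induction gives $0\le\gamma_k\le\alpha_k$. Positivity of $t/\operatorname{artanh}t$ on $(0,1)$ gives $\sum\gamma_k\le1$.

It follows that $\rho b=g-g\psi$, where $\psi=\sum_k\gamma_k(\rho b)^{2k}$. Since $\|\hat b\|_1=1$, we have $\|\hat\psi\|_1\le\rho^2$. Taking Fourier coefficients gives

$$
|\hat g(j)-\rho u_j|\le\rho^2\|\hat g\|_\infty\qquad(j\in\mathbb F_2^d).
$$

So $|\hat g|$ cannot attain its maximum at a point where $u_j=0$. By (6), that maximum equals $\lambda$, and every inequality in (6) is an equality. The last display also gives $\|u\|_\infty\le2\lambda/\rho$. ∎

## 5 Theoretical Analysis

We first prove the two halves of the threshold for general dictionaries. We then apply them to walk embeddings and to the Hadamard matrix.

**Assumption 1.** The constants $c,\varepsilon\in(0,1)$ are fixed. We consider an arbitrary sequence of dictionaries and deterministic sign patterns with $N\to\infty$ and $1\le s\le N^{1-c}$.

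"With high probability" (w.h.p.) means with probability tending to one. Implied constants may depend on $c$ and $\varepsilon$. We use three regimes:

- **(R1)** $n=o(\log N)$.
- **(R2)** $\log s=o(\log N)$.
- **(R3)** $\mathcal J$ is an affine subspace of $\mathbb F_2^d$.

By monotonicity, it suffices to prove each theorem for the extreme value of $r$ that it allows. By (5), we may therefore assume in all proofs and lemmas that

$$
r=\Theta(s\log N),\qquad L=\Theta(\log N).\tag{7}
$$

### 5.1 Recovery Above the Threshold

**Theorem 1.** *Under Assumption 1, let $r\ge(1+\varepsilon)r^*$. Suppose that (R1) holds, or (R2) holds, or $r\ge(1+\varepsilon)s\log s$. Then $z$ is recovered w.h.p.*

*Proof.* Fix $\rho$ with $\kappa_\rho(1+\varepsilon/2)\ge1+\varepsilon/4$, and take $u,b,g,\lambda$ from Lemma 2. Reserve a first batch of $r_0=\lceil(1+\varepsilon/2)r^*\rceil$ rows and five further batches of $m=\lfloor\varepsilon r^*/11\rfloor$ rows each. Define

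$$
q^{(0)}=\frac1{r_0\lambda}\sum_{i\le r_0}g(w_i)\,x_i.
$$

*Step 1: Entries outside the support.* For $j\notin S$ and $\tau=\pm1$, consider the Riesz product

$$
R_{j,\tau}=\prod_{i\le r_0}\big(1+\tau\rho\,b(w_i)x_{ij}\big)=\exp\Big(\tau r_0\lambda q^{(0)}_j-\sum_{i\le r_0}\log\cosh g(w_i)\Big).
$$

Since $\hat b(j)=0$, its mean is exactly 1.

We have $\log\cosh g=\rho bg-D(\rho b)$ and $0\le\log\cosh g\le Cb^2$. So the sum in the exponent has variance $O(\log N)$. By Chebyshev's inequality and Lemma 2, w.h.p.

$$
\sum_{i\le r_0}\log\cosh g(w_i)\le r_0\rho\lambda-(1+\varepsilon/8)L.
$$

Now use $t_+^2\le e^t$ and $r_0\lambda\ge1$. On this event,

$$
\sum_{j\notin S}\big(|q_j^{(0)}|-\rho\big)_+^2\le e^{-(1+\varepsilon/8)L}\sum_{j\notin S,\ \tau}R_{j,\tau}.
$$

The last sum has mean at most $2N=2se^L$. By Markov's inequality, the left side is at most $se^{-\varepsilon L/16}$ w.h.p.

*Step 2: Entries on the support.* Let $e_0=\sigma-q_S^{(0)}$. By Lemma 2 it has mean zero, and

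$$
\mathbb E\|e_0\|^2\le\frac{s\,\mathbb Eg^2}{r_0\lambda^2}=O(s/\log N).
$$

We reduce this error with five steps of the golfing scheme (Gross, 2011; Candès and Plan, 2011). For $t=1,\dots,5$ set

$$
q^{(t)}=\frac1m\sum_{i\in\text{batch }t}\langle x_{i,S},e_{t-1}\rangle\,x_i,\qquad e_t=e_{t-1}-q_S^{(t)}.
$$

Given the earlier batches, $\mathbb E\|e_t\|^2\le(s/m)\|e_{t-1}\|^2$. So w.h.p. $\|e_t\|^2\le s(\log N)^{-5(t+1)/6}$ for $0\le t\le5$.

Write $\|e_{t-1}\|=\eta\sqrt s$, so that $\eta\to0$. For $j\notin S$, the entry $q^{(t)}_j$ is an average of $m$ independent centered variables, each bounded by $\eta s$ and of variance $\eta^2s$. Bernstein's inequality gives

$$
\mathbb P\big(|q_j^{(t)}|>(1-\rho)/10\big)\le2\exp\big(-\Omega(\eta^{-1}\log N)\big)\le N^{-2}.
$$

Let $q=\sum_{t=0}^5q^{(t)}$, which lies in the row space. We have shown that w.h.p. $q=v+e$, where

$$
v_S=\sigma,\qquad\|v_{S^c}\|_\infty\le\frac{1+\rho}2,\qquad\|e\|^2\le\frac{2s}{\log^5N}.
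$$

*Step 3: Exact recovery.* By Lemma 6 in the appendix, w.h.p. every nonzero $h\in\ker\Phi$ satisfies $\|h_{S^c}\|_1>\sqrt s\,\|h\|/\log^2N$. Since $\langle q,h\rangle=0$,

$$
|\langle\sigma,h_S\rangle|\le\frac{1+\rho}2\|h_{S^c}\|_1+\|e\|\,\|h\|\le\Big(\frac{1+\rho}2+o(1)\Big)\|h_{S^c}\|_1.
$$

This proves (2). ∎

**Remark.** The usual linear certificate corresponds to $g=\sum_j\sigma_j\chi_j$. The choice $g=\operatorname{artanh}(\rho b)$ makes the exponential in Step 1 a product with mean exactly one, whatever relations hold among the columns.

### 5.2 Failure Below the Threshold

**Theorem 2.** *Under Assumption 1, let $r\le(1-\varepsilon)r^*$. Suppose that (R1), (R2) or (R3) holds. Then w.h.p. $z$ is not recovered.*

The plan is to show that a convex combination of columns outside $S$ slightly overshoots $\Phi u$. This is impossible on rows where $|b_u|=1$, and delicate on rows where $|b_u|$ is close to 1. The first lemma removes the second kind of row, by a small-doubling argument of a kind familiar from additive combinatorics.

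**Lemma 3.** *Let $u\in\Delta_\sigma$ satisfy $\|u\|_\infty\le C/s$. There are $u'\in\Delta_\sigma$ and $\delta$ with $\log^{-20}N\le\delta=o(1)$ such that*

$$
\|u'-u\|^2=o(1/s),\qquad\mathbb P\big(1-\delta<|b_{u'}|<1\big)\le\frac1{s\log^2N}.
$$

*Proof.* Put $\beta=\sum_j|u_j|\chi_j$, and define the subsets $A_t=\{|b_u|\ge1-t\}$ and $B_t=\{|\beta|\ge1-t\}$ of $\Omega$. Draw an index $j$ with probability $|u_j|$. Then $(1-|\beta(w)|)/2$ is the probability that $\chi_j(w)$ differs from its more likely value. The same holds for $b_u$ and $\sigma_j\chi_j(w)$. A union bound gives

$$
B_tB_{t'}\subseteq B_{t+t'},\qquad A_tA_t\subseteq B_{2t}.
$$

Also $\mathbb P(B_{1/2})\le4\|u\|^2\le4C/s$.

Let $t_0=\log^{-20}N$. If $\mathbb P(B_{2t_0})\le1/(s\log^2N)$, the same bound holds for $A_{t_0}$, and we take $u'=u$ and $\delta=t_0$.

Otherwise, $\mathbb P(B_t)$ can double at most $\log_2(4C\log^2N)$ times along the values $t=2t_0\cdot100^i\le1/2$. So some $t$ with $t_0\le t=O(\log^{-6}N)$ satisfies $\mathbb P(B_{100t})<2\,\mathbb P(B_t)$. For $h\in B_{99t}$, the sets $hB_t$ and $B_t$ both lie in $B_{100t}$. They must therefore intersect, which gives $h\in B_{2t}$. Hence $H=B_{2t}=B_{99t}$ is a subgroup.

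If $A_t$ is empty, take $u'=u$ and $\delta=t$. Otherwise fix $w_0\in A_t$, and note that $A_{20t}\subseteq w_0H$. Group the indices $j$ according to the restriction of $\chi_j$ to $H$. The sum of the squared masses of these classes is the average of $\beta^2$ over $H$, which is at least $(1-2t)^2$. So one class has mass at least $1-4t$.

Keep the indices of this class for which $\sigma_j\chi_j(w_0)$ has the sign of $b_u(w_0)$, and renormalize to obtain $u'$. At most $5t$ of the mass is removed. Thus $\|u'-u\|_1\le10t$ and $\|u'-u\|^2=O(t/s)$. On $w_0H$ we have $|b_{u'}|=1$, and elsewhere $|b_{u'}|<1-20t+10t$. Take $\delta=t$. ∎

The second lemma is in the spirit of soft covering in information theory (see Cuff, 2013). It controls all $r$ coordinates of a mean at once, and it uses only that the columns are uncorrelated.

**Lemma 4.** *Fix $\varepsilon'\in(0,1)$, let $a:\Omega\to[-1,1]$ satisfy $r\,\mathbb ED(a)\le(1-\varepsilon')L$, and write $a_i=a(w_i)$. There is a constant $\eta>0$ such that w.h.p. some probability vector $p$ on $\mathcal J\setminus S$ satisfies*

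$$
\|p\|_\infty\le N^{-\eta}/s,\qquad\|\Phi p-(a_i)_{i\le r}\|\le N^{-\eta},
$$

*and $x_{ij}=a_i$ whenever $p_j>0$ and $|a_i|=1$.*

*Proof.* Call a random variable *negligible* if, for some constant $\eta>0$, its absolute value is at most $N^{-\eta}$ w.h.p. A polynomially small first or second absolute moment is enough for this. Note that $r\,\mathbb Ea^2\le2L$ by (4).

*Step 1: Moments.* For $0<\theta\le1$ and $x=\pm1$, write $(1+ax)^{1+\theta}=P_\theta(a)+xQ_\theta(a)$. Then $|Q_\theta(a)|\le2|a|$. Taylor expansion in $\theta$ gives

$$
P_\theta(a)\le1+\theta D(a)+C_0\theta^2a^2
$$

with an absolute constant $C_0$. Fix $\theta$ with $2C_0\theta\le\varepsilon'/4$.

By Parseval's identity, there is a deterministic set $J\subseteq\mathcal J\setminus S$ with $|J|\ge N/2$ on which the Fourier coefficients of $a$ and of $Q_\theta(a)$ are at most $(20\,\mathbb Ea^2/N)^{1/2}$ in absolute value. This bound is $O(N^{-c/3}/r)$.

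For $j\in J$, any product $R$ of some of the $r$ factors $1+a_ix_{ij}$ therefore satisfies

$$
\mathbb ER\le2,\qquad\mathbb ER^{1+\theta}\le\max\big\{1,\mathbb E(1+a\chi_j)^{1+\theta}\big\}^r\le2e^{\theta(1-3\varepsilon'/4)L}.
$$

By optional stopping, the same bounds hold for the running product at a stopping time. Put $M=e^{(1-\varepsilon'/2)L}$. Then

$$
\mathbb E\big[R\,\mathbf 1\{R>M/4\}\big]\le8e^{-\theta\varepsilon'L/4},\qquad\frac{rM}{|J|}\le\frac{2r}se^{-\varepsilon'L/2}.\tag{8}
$$

Both bounds are polynomially small.

Let $R_j=\prod_{i\le r}(1+a_ix_{ij})$ and $F(y)=\min(y,M)$. Write $\operatorname{avg}$ for the average over $j\in J$, and put $Z=\operatorname{avg}F(R_j)$.

*Step 2: $Z-1$ is negligible.* Stop the running product of column $j$ when it first exceeds $M$, or at time $r$ if it never does. Call the result $\tilde R_j$. Then $0\le\tilde R_j-F(R_j)\le\tilde R_j\mathbf 1\{\tilde R_j>M\}$. By (8), it suffices to treat

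$$
\operatorname{avg}\tilde R_j-1=\sum_{i\le r}a_i\langle x_i,\pi_i\rangle.
$$

Here $\pi_{ij}$ is $|J|^{-1}$ times the product of the first $i-1$ factors if column $j\in J$ has not yet stopped, and is zero otherwise. Thus $\|\pi_i\|_\infty\le M/|J|$ and $\mathbb E\|\pi_i\|_1\le2$.

Given the past, the $i$th term has mean $\sum_j\hat a(j)\pi_{ij}$ and second moment at most $\|\pi_i\|^2$. So the total drift has mean absolute value $O(N^{-c/3})$, and the martingale part has variance at most $2rM/|J|$. Both are negligible.

*Step 3: The residual is negligible.* Let $\zeta_i=\operatorname{avg}F(R_j)(x_{ij}-a_i)$, and let $R_j^{i}$ be the product with factor $i$ omitted. Replacing $F(R_j)$ by $(1+a_ix_{ij})F(R_j^i)$ turns $\zeta_i$ into

$$
\zeta_i'=(1-a_i^2)\operatorname{avg}F(R_j^i)\,x_{ij}.
$$

Row $i$ is isotropic and independent of the $R_j^i$. Hence $\mathbb E\|\zeta'\|^2\le2rM/|J|$.

For $|t|\le1$, the value $F((1+t)y)$ lies between $F(y)$ and $(1+t)F(y)$, and it equals the latter when $y\le M/2$. Therefore

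$$
|\zeta_i-\zeta_i'|\le2|a_i|T_i,\qquad T_i=\operatorname{avg}R_j^i\,\mathbf 1\{R_j^i>M/2\}.
$$

If $|a_i|\le1/2$, then $T_i\le2\operatorname{avg}R_j\mathbf 1\{R_j>M/4\}$. This common bound is negligible by (8), and $\mathbb E\sum_ia_i^2\le2L$. For the other rows, independence gives

$$
\mathbb E\sum_i\mathbf 1\{|a_i|>1/2\}\,T_i\le64L\,e^{-\theta\varepsilon'L/4}.
$$

So $\|\zeta\|$ is negligible.

Finally, let $p_j=F(R_j)/(|J|Z)$ for $j\in J$. Then $\Phi p-(a_i)=\zeta/Z$, and w.h.p. $\|p\|_\infty\le4M/N=4e^{-\varepsilon'L/2}/s$. If $|a_i|=1$ and $x_{ij}\ne a_i$, then $R_j=0$. ∎

*Proof of Theorem 2.* Fix $\rho$ with $(1-\varepsilon)/\kappa_\rho\le1-3\varepsilon/4$. Take $u$ from Lemma 2, and then $u'$ and $\delta$ from Lemma 3. Write $b'=b_{u'}$ and $b_i'=b'(w_i)$.

Let $a=b'/(1-\delta)$ where $|b'|\le1-\delta$, and let $a=b'$ elsewhere. Then $\mathbb E(a-b_u)^2=o(1/s)$. By Lemma 1, $r\,\mathbb ED(a)\le(1-\varepsilon/2)L$ for large $N$. Take $p$ and $\eta$ from Lemma 4.

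Call row $i$ *extreme* if $|b_i'|=1$. By Lemma 3 and (7), w.h.p. every other row has $|b_i'|\le1-\delta$. Define

$$
X_i(j,\tau)=\tau x_{ij},\qquad\mathcal C=\{(j,\tau)\in\mathcal J\times\{\pm1\}:X_i(j,\tau)=b_i'\text{ for every extreme }i\}.
$$

The set $\mathcal C$ contains $(j,\sigma_j)$ for $j\in\operatorname{supp}u'$, and it contains $(j,1)$ for $j\in\operatorname{supp}p$. So its projection $\mathcal J_0\subseteq\mathcal J$ has size $\nu\ge sN^\eta$ w.h.p. Each $j\in\mathcal J_0$ occurs with one sign if there is an extreme row, and with both signs otherwise. Write $\langle\cdot\rangle$ for the uniform average over $\mathcal C$.

*Claim.* W.h.p. there is a set $\mathcal R$ of non-extreme rows with two properties. First, on $\mathcal C$ every $X_i$ lies in the span of $1$ and $(X_l)_{l\in\mathcal R}$. Second, every $Y=\sum_{i\in\mathcal R}y_iX_i$ with $\|y\|=1$ satisfies

$$
\langle Y^2\rangle\ge1/2,\qquad|\langle Y\rangle|\le N^{-\eta/3}.\tag{9}
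$$

Under (R3), $\mathcal C$ is a coset in $\mathbb F_2^d\times\{\pm1\}$, and the $X_i$ are characters of this group. Choose a maximal family of them that are nonconstant and pairwise non-proportional on $\mathcal C$. This family is orthonormal and has mean zero, which proves the claim.

Under (R1) or (R2), let $\mathcal R$ consist of all non-extreme rows. Condition on the positions and values of the extreme rows. This fixes $\mathcal C$, and we may assume $\nu\ge sN^\eta$. The set $\{|b'|=1\}$ is empty or is a coset in $\Omega$. If it is all of $\Omega$, then $\mathcal R$ is empty and the claim is trivial. Otherwise the remaining $w_i$ are independent with density at most 2. Lemma 7 then gives the first inequality in (9). The second follows from $\mathbb E\sum_{i\in\mathcal R}\langle X_i\rangle^2\le2r/\nu$. This proves the claim.

Suppose now that all these events hold and that $z$ is recovered. Take $q$ from (3). The function $1-\tau q_j$ is nonnegative on $\mathcal C$. It vanishes at $(j,\sigma_j)$ for $j\in\operatorname{supp}u'$, and it is positive for $j\notin S$. In particular it is not constant. So a positive multiple of it has the form $\alpha+Y$, with $\alpha$ a constant and $Y$ as in (9).

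Averaging over the points $(j,\sigma_j)$ with weights $|u_j'|$ gives $\alpha+\sum_{i\in\mathcal R}y_ib_i'=0$. Averaging over the points $(j,1)$ with weights $p_j$ gives

$$
0\le\alpha+\frac1{1-\delta}\sum_{i\in\mathcal R}y_ib_i'+N^{-\eta}=-\frac{\alpha\delta}{1-\delta}+N^{-\eta}.
$$

Hence $Y\ge-\alpha\ge-N^{-\eta}/\delta$ on $\mathcal C$. Together with (9), this yields

$$
\langle|Y|\rangle\le N^{-\eta/3}+2N^{-\eta}/\delta.
$$

Extend $y$ by zeros, so that $Y(j,\tau)=\tau(\Phi^\top y)_j$. The last assertion of Lemma 5 gives, w.h.p.,

$$
\langle Y^2\rangle\le O(\log^{5/2}N)\,\langle|Y|\rangle+2r/\nu=o(1).
$$

This contradicts (9). ∎

### 5.3 The Effect of Weighting on the Width

**Theorem 3.** *Fix $c,\varepsilon\in(0,1)$ and let $K\to\infty$. Consider the layerwise model with any walk lengths $n=n(K)$, or the shared model with $n=o(K)$. Take any sequence of graphs and attention schemes for which the support and signs of $z$ do not depend on the random embeddings, and $1\le s\le N^{1-c}$. Then*

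$$
\mathbb P\big(z\text{ is recovered from }f_{(n)}\big)\longrightarrow
\begin{cases}1,&r\ge(1+\varepsilon)\log(N/s)/I(\sigma),\\[2pt]0,&r\le(1-\varepsilon)\log(N/s)/I(\sigma).\end{cases}
$$

*Proof.* In the layerwise model $\log N=n\log K$. In the shared model $N\ge\binom Kn\ge(K/n)^n$. So (R1) holds in both, and Theorems 1 and 2 apply. The magnitudes of the entries of $z$ may be random, since (2) involves only $\sigma$. ∎

**Remark.** If the attention coefficients are positive, then by (1) the graph alone determines the support of $z$, and all signs are positive. Theorem 3 therefore covers the iteration-dependent softmax attention of AWARE, however its attention matrix is trained. For a given graph, all positive attention schemes have the same recovery event as the unweighted model.

To compare sign patterns, define the *additive energy*

$$
\mathrm{En}(\sigma)=\mathbb E\Big(\sum_{j\in S}\sigma_j\chi_j\Big)^4=\sum_{j_1+j_2+j_3+j_4=0}\sigma_{j_1}\sigma_{j_2}\sigma_{j_3}\sigma_{j_4}.
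$$

**Theorem 4.** *Let $s<N$, and let $+$ denote the positive pattern on the support of $\sigma$.*

1. *We have $r^*(+)\le r^*(\sigma)\le(2\log2)\,r^*(+)$.*
2. *If $S$ is an affine subspace, then $r^*(+)=s\log_2(N/s)$.*
3. *Along any sequence, $r^*(\sigma)=(2+o(1))s\log(N/s)$ if and only if $\mathrm{En}(\sigma)=o(s^3)$. In particular, this holds whenever $9^n=o(s)$.*

*Proof.* For part 1, expanding the powers shows that $\mathbb Eb_u^{2k}\le\mathbb Eb_{|u|}^{2k}$. The series for $D$ has positive coefficients, so $I(\sigma)\le I(+)$. The other inequality follows from (5).

For part 2, the objective is convex and is invariant under translations of $u$ within $S$. So the uniform vector is a minimizer. For this vector, $|b_u|$ equals 1 with probability $1/s$ and vanishes otherwise.

For part 3, taking $u=\sigma/s$ in (4) gives $I(\sigma)\le1/(2s)+\mathrm{En}(\sigma)/s^4$. Conversely, suppose that $I(\sigma)=(1+o(1))/(2s)$, and let $u$ be a minimizer. By (4),

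$$
\mathbb Eb_u^4=o(1/s),\qquad\|u-\sigma/s\|^2=\|u\|^2-1/s=o(1/s).
$$

Since $|b_u-b_{\sigma/s}|\le2$, the fourth moment of this difference is also $o(1/s)$. Hence $\mathrm{En}(\sigma)/s^4=\mathbb Eb_{\sigma/s}^4=o(1/s)$. Finally, hypercontractivity gives $\mathrm{En}(\sigma)\le9^ns^2$. ∎

**Example.** Take the 4-cycle with attributes $1,1,2,2$ in the layerwise model, and let $n,K\to\infty$. Every vertex has one neighbor with each of these two attributes. So the walk types are exactly $\{1,2\}^n$, and they form an affine subspace of size $s=2^n$. With positive attention, the threshold is

$$
r^*=n2^n\log_2(K/2).
$$

Now give weight $-1$ to steps from attribute 2 to attribute 2, and weight $1$ to all other steps. This produces the Rudin–Shapiro sign pattern. The sum $\sum_j\sigma_j\chi_j$ has the form $\mathbf 1^\top E_nBE_{n-1}\cdots BE_1\mathbf 1$, where the $E_t$ are diagonal sign matrices and $B=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its absolute value is at most $\sqrt{2s}$, so $\mathrm{En}(\sigma)\le2s^2$. The threshold becomes

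$$
r^*=(2+o(1))\,n2^n\log(K/2).
$$

One negative attention weight thus raises the required width by the largest possible factor, $2\log2\approx1.39$, although the sparsity is unchanged.

### 5.4 Analysis for the Hadamard Matrix

For $K=2$, the layerwise model samples rows of a Walsh–Hadamard matrix, up to row signs. Here a second obstruction to recovery appears.

**Theorem 5.** *Fix $c,\varepsilon\in(0,1)$. Sample $r$ rows independently and uniformly from the $N\times N$ Walsh–Hadamard matrix. Let $s\to\infty$ be a power of two with $s\le N^{1-c}$, and put*

$$
r_{\mathrm H}=s\max\{2\log(N/s),\ \log s\}.
$$

*If $r\ge(1+\varepsilon)r_{\mathrm H}$, each fixed vector with $s$ nonzero entries is recovered w.h.p. If $r\le(1-\varepsilon)r_{\mathrm H}$, there is a fixed such vector that w.h.p. is not recovered.*

*Proof.* The first statement follows from Theorem 1 and (5).

For the second, place the Rudin–Shapiro pattern on a subspace $S$ of size $s$. By Theorem 4 and the example, $r^*=(2+o(1))s\log(N/s)$. Theorem 2, in regime (R3), gives failure when $r\le(1-\varepsilon)2s\log(N/s)$.

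The restriction of a row to $S$ is uniform over $s$ possibilities. If $r\le(1-\varepsilon)s\log s$, the coupon collector theorem shows that w.h.p. one of them is missed. Then $\Phi_S$ is not injective, and (3) fails. ∎

## 6 Conclusion

For random sign embeddings and linear activation, and in the regimes of Theorem 3, the width needed to recover the walk statistics of a graph by $\ell_1$ minimization is $(1+o(1))\log(N/s)/I(\sigma)$. It depends on the additive structure of the walk types and on the signs of their weights. Compared with the unweighted model, a weighting can lower this threshold only by making some of the statistics vanish.

These results have limits. They concern one graph at a time and the standard $\ell_1$ decoder, and they do not bound prediction error. For a fixed $K\ge3$ in the layerwise model, with $s$ a fixed power of $N$, we prove only the sufficient condition of Theorem 1.

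## References

- E. Abbasi, F. Salehi and B. Hassibi. Universality in learning from linear measurements. arXiv:1906.08396, 2019.
- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.
- S. Arora, M. Khodak, N. Saunshi and K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*, 2018.
- J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. *Discrete Analysis*, 2023.
- E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Candès, J. Romberg and T. Tao. Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory*, 2006.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
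- M. F. Demirel, S. Liu, S. Garg, Z. Shi and Y. Liang. Attentive walk-aggregating graph neural networks. *TMLR*, 2022. arXiv:2110.02667.
- D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*, 2024.
- M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 1992.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*, 2017.
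- V. Kaibel. Low-dimensional faces of random 0/1-polytopes. *IPCO*, 2004.
- T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 1928.
- S. P. Kasiviswanathan and M. Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.
- F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
- S. Liu, M. F. Demirel and Y. Liang. N-gram graph: Simple unsupervised representation for graphs, with applications to molecules. *NeurIPS*, 2019.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 2018.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
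- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- *A projection criterion for Gaussian phase transitions in basis pursuit.* Preprint, arXiv:2612.44452.

## Appendix A: Toolbox

### A.1 Results from the Literature

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). If $P$ is a polynomial of degree at most $n$ on $\Omega$ and $p\ge2$, then $\|P\|_{L^p}\le(p-1)^{n/2}\|P\|_{L^2}$.

**Sums of positive semidefinite matrices** (Tropp, 2012; 2016). Let $G=\sum_iG_i$, where the $G_i$ are independent positive semidefinite matrices of size $\ell$. Then

$$
\mathbb E\|G\|\le2\|\mathbb EG\|+C\log(2\ell)\,\mathbb E\max_i\|G_i\|.\tag{10}
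$$

Suppose also that $\|G_i\|\le B$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EG$, and put $\phi(t)=1-t+t\log t$. For $0<t<1<t'$,

$$
\mathbb P\big(\lambda_{\min}(G)\le t\mu_-\big)\le\ell e^{-\phi(t)\mu_-/B},\qquad\mathbb P\big(\lambda_{\max}(G)\ge t'\mu_+\big)\le\ell e^{-\phi(t')\mu_+/B}.\tag{11}
$$

**Suprema of chaos** (Krahmer, Mendelson and Rauhut, 2014, Theorem 1.4, combined with Dudley's bound). Let $\mathcal M$ be a bounded set of matrices with $\mathcal M=-\mathcal M$, and let $\epsilon$ be a vector of independent fair signs. Writing $\mathcal N$ for covering numbers,

$$
\mathbb E\sup_{A\in\mathcal M}\|A\epsilon\|\le C\Big(\sup_{A\in\mathcal M}\|A\|_F+\int_0^\infty\sqrt{\log\mathcal N(\mathcal M,\|\cdot\|,t)}\,dt\Big).\tag{12}
$$

### A.2 Tools for the Proofs of Theorems 1 and 2

Assumption 1 and (7) are in force. Put

$$
k=\frac s{\log^4N},\qquad U=\{v\in\mathbb R^{\mathcal J}:\|v\|\le1,\ \|v\|_1\le\sqrt k\}.
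$$

The number $k$ need not be an integer and may be smaller than 1. The first estimate below follows Rudelson and Vershynin (2008). Together, the two estimates play the role of the weak restricted isometry property of Candès and Plan (2011).

**Lemma 5.** *We have*

$$
\mathbb E\sup_{v\in U}\big|\|\Phi v\|^2-r\|v\|^2\big|=O(\sqrt{rs}),\qquad\mathbb E\sup_{v\in U,\ v_S=0}\|\Phi_S^\top\Phi v\|=O(\sqrt{rs}).
$$

*Moreover, let $T=2\sqrt{r/k}=O(\log^{5/2}N)$. W.h.p., every unit vector $y$ satisfies*

$$
\sum_j(\Phi^\top y)_j^2\,\mathbf 1\{|(\Phi^\top y)_j|>T\}\le2r.
$$

*Proof.* Give $U$ the pseudometric $\|\Phi(v-v')\|_\infty$. Its diameter is at most $2\sqrt k$. Each $\Phi v$ is a convex combination of signed columns scaled by $\sqrt k$. Maurey's sampling argument and a volume bound give, for $t\le2\sqrt k$,

$$
\log\mathcal N(U,t)\le C\min\Big\{\frac k{t^2}\log(2r)\log N,\ \ r\log\Big(1+\frac{4\sqrt k}t\Big)\Big\}.
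$$

Split the entropy integral at $t=\sqrt{k/r}$. Since $r\le N$ for large $N$, the integral is $O(\sqrt k\log^2N)=O(\sqrt s)$ for every $\Phi$.

Let $Z$ be the first supremum in the lemma, and let $R=\sup_U\|\Phi v\|\le\sqrt{r+Z}$. The increments of $\sum_i\epsilon_i\langle x_i,v\rangle^2$ are subgaussian with scale $2R\|\Phi(v-v')\|_\infty$. Symmetrization and Dudley's bound give $\mathbb EZ\le C\sqrt s\,\sqrt{r+\mathbb EZ}$. Hence $\mathbb EZ=O(\sqrt{rs})$.

If $v_S=0$, the vectors $\langle x_i,v\rangle x_{i,S}$ are centered. After symmetrization, apply (12) to the matrices $A_v=\Phi_S^\top\operatorname{diag}(\Phi v)$. They satisfy

$$
\|A_v\|_F\le\sqrt s\,R,\qquad\|A_v-A_{v'}\|\le\|\Phi_S\|\,\|\Phi(v-v')\|_\infty.
$$

By (10), $\mathbb E\|\Phi_S\|^2\le2r+Cs\log(2s)=O(r)$. This proves the second estimate.

Finally, $R^2\le2r$ w.h.p. Let $v$ consist of the entries of $\Phi^\top y$ that exceed $T$ in absolute value. Then $\|v\|_1\le\|v\|^2/T$, so

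$$
\|v\|^2=\langle y,\Phi v\rangle\le\sqrt{2r}\,\max\Big\{\|v\|,\frac{\|v\|^2}{2\sqrt r}\Big\}.
$$

This forces $\|v\|^2\le2r$. ∎

**Lemma 6.** *Suppose that (R1) holds, or (R2) holds, or $r\ge(1+\varepsilon)s\log s$. Then w.h.p. every nonzero $h\in\ker\Phi$ satisfies $\|h_{S^c}\|_1>\sqrt k\,\|h\|$.*

*Proof.* It suffices to find a constant $c_0\in(0,1)$ such that $\Phi_S^\top\Phi_S\succeq c_0r\,\mathrm{Id}$ w.h.p. Indeed, if $\|h\|=1$ and $\|h_{S^c}\|_1\le\sqrt k$, then $h_{S^c}\in U$. Lemma 5 then gives, uniformly in $h$,

$$
\|\Phi h\|^2\ge c_0r\|h_S\|^2+r\|h_{S^c}\|^2-o(r)>0.
$$

If $r\ge(1+\varepsilon)s\log s$, choose $c_0$ with $\phi(c_0)>1/(1+\varepsilon)$. By (11), the failure probability is at most $se^{-\phi(c_0)r/s}=o(1)$. By (7), this case includes (R2).

Now assume (R1). Let $G_1$ and $G_2$ be the sums of $x_{i,S}x_{i,S}^\top$ over two disjoint batches of $m=\lfloor r/2\rfloor$ rows. For one row, $\mathbb E\exp(-x_Sx_S^\top/s)=\big(1-(1-e^{-1})/s\big)\mathrm{Id}$. Applying the Golden–Thompson inequality one row at a time gives

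$$
\mathbb E\operatorname{Tr}e^{-G_1/s}\le s\exp\big(-(1-e^{-1})m/s\big).
$$

Let $\Pi$ project onto the eigenvectors of $G_1$ with eigenvalue at most $m/2$, and let $\ell$ be its rank. Then $\mathbb E\ell\le se^{-m/(8s)}$. So w.h.p. $\ell\le sN^{-c_1}$ for a constant $c_1>0$. If $\ell=0$ we are done.

Otherwise, condition on the first batch and put $B=2\cdot9^n\ell$. Hypercontractivity gives $\mathbb E\|\Pi x_S\|^4\le9^n\ell^2$. For a unit vector $h$ in the range of $\Pi$, Cauchy–Schwarz then yields

$$
\mathbb E\big[\langle x_S,h\rangle^2\,\mathbf 1\{\|\Pi x_S\|^2>B\}\big]\le9^n\ell/B=1/2.
$$

Apply (11) to the projected rows of the second batch, discarding those with $\|\Pi x_S\|^2>B$. Since $m/B\ge N^{c_1-o(1)}$, w.h.p. $\Pi G_2\Pi\succeq(m/4)\Pi$. By (11) we also have $\|G_2\|\le C^2m$ w.h.p., for a constant $C$.

Write any $h\in\mathbb R^S$ as $h_1+h_2$ with $h_2=\Pi h$. Then

$$
\|G_1^{1/2}h\|\ge\sqrt{m/2}\,\|h_1\|,\qquad\|G_2^{1/2}h\|\ge\sqrt m\,\big(\|h_2\|/2-C\|h_1\|\big).
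$$

One of the two right sides is at least a constant multiple of $\sqrt m\,\|h\|$. This provides $c_0$. ∎

**Lemma 7.** *Assume (R1) or (R2), and fix $\eta>0$. Let $\mathcal J_0\subseteq\mathcal J$ have size $\nu\ge sN^\eta$. Draw at most $r$ independent points $w_i$ from a law on $\Omega$ with density at most 2. Then w.h.p. the Gram matrix of the unit vectors $\xi_i=\nu^{-1/2}(\chi_j(w_i))_{j\in\mathcal J_0}$ is at least $\mathrm{Id}/2$. The probability bound is uniform in $\mathcal J_0$ and in the law.*

*Proof.* Let $\Gamma$ be the Gram matrix minus the identity. Note that $\mathbb E\xi_i\xi_i^\top\preceq(2/\nu)\mathrm{Id}$. Under (R2), $\mathbb E\|\Gamma\|_F^2\le2r^2/\nu=o(1)$, which suffices.

Under (R1) we use decoupling, as in Vershynin (2012). Split the vectors uniformly at random into two groups, and let them form the rows of $\Xi_1$ and $\Xi_2$. Since $\Gamma$ has zero diagonal, Jensen's inequality gives $\mathbb E\|\Gamma\|\le4\,\mathbb E\|\Xi_1\Xi_2^\top\|$.

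Condition on the split and on $\Xi_2$. The vectors $\zeta_i=\Xi_2\xi_i$, for $i$ in the first group, are independent. They satisfy $\|\mathbb E\zeta_i\zeta_i^\top\|\le2\|\Xi_2\|^2/\nu$. Take $p=\lceil2/\eta\rceil$. Minkowski's inequality and hypercontractivity give

$$
\mathbb E\max_i\|\zeta_i\|^2\le r^{1/p}\cdot2(2p-1)^n\,r/\nu\le N^{-\eta/2+o(1)}.
$$

Apply (10), remove the conditioning, and use $\|\Xi_2\|^2\le1+\|\Gamma\|$. We obtain

$$
(\mathbb E\|\Gamma\|)^2\le16\,\mathbb E\|\Xi_1\Xi_2^\top\|^2\le\frac{64r}\nu\big(1+\mathbb E\|\Gamma\|\big)+o(1).
$$

Since $r/\nu\to0$, it follows that $\mathbb E\|\Gamma\|\to0$. ∎
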